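# UnSketch: Exact Recovery of Local Data from Federated Newton Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Newton sketch methods keep the data on the clients and upload a subsampled randomized Hadamard transform (SRHT) of the square-root Hessian. We ask how much of the data these uploads reveal when the randomness of the transform is secret. For least squares on fixed-point data, they can reveal every feature vector exactly, up to sign and order. The two lowest bits of the messages identify the sampled Hadamard rows, and a spectral step identifies the signs. Consider $n$ examples, $M$ features and sketch size $k$, with $k+M\ll n\ll kM$ up to logarithms. For full-rank data with balanced leverage scores and a mild parity condition, our polynomial-time algorithm succeeds in the first round in which the sketches have full column rank. This takes about $n/k$ rounds. The leading constant is optimal, and $n\lesssim kM$ is necessary, up to logarithms, for recovering the sketch matrices. We also treat shorter messages and general losses.

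## 1 Introduction

Federated learning trains a shared model without collecting the clients' data. Newton-type methods need few rounds, but Hessians are expensive to upload. The algorithms `FedNS` and `FedNDES` of Li et al. (2024) therefore upload a sketch of the square-root Hessian, drawn afresh from the SRHT in every round.

This choice changes what the server observes. For least squares, the Hessian is proportional to $X^\top X$, which is unchanged by any orthogonal mixing of the examples. Its square root is the data matrix $X$ itself. The data are protected only because the sketch is short and its randomness stays on the client. Shortness is lost as messages accumulate, but every round also brings $n$ new secret signs. We therefore ask:

*For how many rounds does the secrecy of the sketch protect the local data?*

In a wide range of parameters, it adds no rounds at all. Our contributions are as follows.

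**1) On the algorithmic side.** We give `UnSketch`, which recovers the sketch matrices and then the data from the uploads alone. The server follows the protocol and knows no example in advance. The number of examples may be almost quadratic in the number of features, and the features may be binary.

**2) On the statistical side.** We prove that about $n$ sketched rows suffice for exact recovery, with a matching lower bound. The polynomial-time methods we know for unknown sign mixtures use order $n^2$ rows. The sketch matrices and sparse features are exposed earlier still.

Proofs are in the appendix.

### Related Work

**Privacy of sketches.** Bartan and Pilanci (2020) bound the mutual information between the data and one short sketch. Charalambides et al. (2022) observe that a full Hadamard transform can be inverted, and propose permuting its rows secretly. Gaussian sketches can be made differentially private (Blocki et al. 2012), and Lev et al. (2026) build a private mechanism on the SRHT. Our attack concerns the unmodified SRHT.

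**Unknown sign mixtures.** Recovering both factors of $SX$, with $S$ binary, is a form of the hidden subset sum problem (Nguyen and Stern 1999; Coron and Gini 2020). Q. Li et al. (2024) connect that problem to gradient inversion. Sign component decomposition (Kueng and Tropp 2019) and independent component analysis (Auddy and Yuan 2023) address the same factorization.

**Tools.** Our first step is an elementary instance of the classical divisibility properties of Walsh transforms (Carlet 2021). Our second step reduces to clustering a two-component mixture, for which we use the Gram matrix with deleted diagonal, following Ndaoud (2022). What is new is the reduction of the secret SRHT to these two problems and the resulting sharp guarantees.

## 2 Backgrounds

### Federated Newton Sketch

Clients upload separately, so we fix one client. It holds $n\ge2$ feature vectors $x_i\in\mathbb R^M$, the rows of $X$, and the loss $\frac1n\sum_i\ell_i(x_i^\top w)$. Up to a public scalar, its square-root Hessian in round $t$ is $W_tX$. Here $W_t$ is diagonal with entries $c_{t,i}\propto\ell_i''(x_i^\top w_t)^{1/2}$, which are determined before round $t$. We assume $c_{t,i}\in[1/\kappa,1]$. For the squared loss, $W_t=I$ and $\kappa=1$.

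Let $q=\lceil\log_2n\rceil$ and $\bar n=2^q$. Identify the *slots* $0,\dots,\bar n-1$ with $\mathbb F_2^q$. The first $n$ slots are occupied, and $x_i=0$ in the others. Write $\chi_a(i)=(-1)^{\langle a,i\rangle}$.

In round $t$ the client draws uniform signs $d_{t,i}$. Independently, it draws a uniform $k$-subset $P_t\subseteq\mathbb F_2^q$, listed in any order. It uploads the matrix $\Upsilon_t=S_tW_tX$ with rows

$$
y_{t,a}=\sum_i\chi_a(i)\,d_{t,i}\,c_{t,i}\,x_i,\qquad a\in P_t. \tag{1}
$$

Thus $S_t\in\{\pm1\}^{k\times n}$. We write $S_{1:t}$ and $\Upsilon_{1:t}$ for the vertically stacked matrices.

### The Reconstruction Problem

The server knows $n$ and sees the messages. Unless stated otherwise, it knows neither the signs nor the indices $a$.

For a signed permutation matrix $\Pi$, the pairs $(S,X)$ and $(S\Pi,\Pi^\top X)$ have the same product. Recovery is therefore understood up to such a $\Pi$. An intercept, or nonnegativity of the features, removes the sign ambiguity. Our benchmark is

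$$
T^*=\min\{t:\operatorname{rank}S_{1:t}=n\}\ \ge\ n/k .
$$

For the squared loss, this is the first round in which a server that was *given* all the secrets would face a linear system with a unique solution.

## 3 Reconstruction from Newton Sketches

### Reading the Row Indices

Suppose that $X$ is an integer matrix and $W_t=I$. Let $a_t$ be the index of the first row of $\Upsilon_t$. The server can compute the *tags*

$$
\theta_{t,a}=\tfrac12\,(y_{t,a}-y_{t,a_t})\bmod 2\ \in\mathbb F_2^M. \tag{2}
$$

Since $+1\equiv-1\pmod 2$, the tags do not depend on the secret signs. Theorem 1 shows that they encode the secret indices linearly.

### Decoding the Signs

Given the indices, define the *back-projections*

$$
z_{t,i}=\frac1k\sum_{a\in P_t}\chi_a(i)\,y_{t,a}
=d_{t,i}c_{t,i}x_i+\sum_{j\ne i}p_t(i+j)\,d_{t,j}c_{t,j}x_j, \tag{3}
$$

where $p_t(u)=\frac1k\sum_{a\in P_t}\chi_a(u)$. For $u\neq0$, this coefficient is of order $k^{-1/2}$. Each slot therefore yields one noisy copy of $\pm c_{t,i}x_i$ per round. Algorithm 1 sorts these copies by sign.

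> **Algorithm 1: Sign decoding**
>
> **Input:** messages, row indices, and a batch length $T_0$.
>
> 1. Compute all back-projections (3).
> 2. Set $\widehat\Sigma=\frac1{kT_0}\sum_{t\le T_0}\Upsilon_t^\top\Upsilon_t$ and $\langle z,z'\rangle_*=z^\top\widehat\Sigma^+z'$.
> 3. For each slot $i$, form the Gram matrix of $(z_{t,i})_{T_0<t\le2T_0}$ under $\langle\cdot,\cdot\rangle_*$ and set its diagonal to zero. Let $\lambda_i$ be its largest eigenvalue, with unit eigenvector $\xi$. Put $v_i=\sum_t\xi_tz_{t,i}$.
> 4. Keep the $n$ slots with the largest $\lambda_i$. For these slots and all $t>2T_0$, return $\hat d_{t,i}=\operatorname{sign}\langle z_{t,i},v_i\rangle_*$.

### Exact Recovery (`UnSketch`)

> **Algorithm 2: `UnSketch`, run at a time $t\ge4T_0+1$**
>
> 1. Compute the tags (2). Choose an injective linear map $\psi$ from their span into $\mathbb F_2^q$. Give each row the index $\hat a$ obtained by applying $\psi$ to its tag.
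> 2. Run Algorithm 1 on rounds $1,\dots,t$.
> 3. Run it again on rounds $4T_0+1,4T_0,\dots,1$, in that order. In each slot, flip the signs of this run if needed so that the two runs agree in round $2T_0+1$.
> 4. Form $\widehat S$ with entries $\chi_{\hat a}(i)\hat d_{s,i}$, for $s\le t$ and the kept slots $i$. Return $\widehat S$ and $\widehat X=\widehat S^+\Upsilon_{1:t}$.

**Complexity Analysis.** Tags and back-projections take $O(tnM\log n)$ arithmetic operations, using the fast Hadamard transform. Whitening takes $O(tkM^2+M^3)$, and the Gram matrices take $O(nT_0^2M)$. There are $O(n)$ eigenproblems of size $T_0$ and one least-squares problem with a $kt\times n$ matrix.

## 4 Theoretical Guarantees

Fix a horizon $T$ and $\delta\in(0,1)$, and put $\Lambda=\ln(100nMT/\delta)$. Let $r=\operatorname{rank}X$ and $\|x\|_X^2=x^\top(X^\top X)^+x$. The leverage scores $\tau_i=\|x_i\|_X^2$ of the examples sum to $r$. Let $\tau$ be the smallest. Throughout, $C$ is a sufficiently large constant depending only on $\kappa$.

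**Assumption 1 (Fixed-point data).** In known units, $X$ is an integer matrix, and the linear map
$$
\Phi:\mathbb F_2^q\to\mathbb F_2^M,\qquad \Phi(u)=\sum_i\langle u,i\rangle\,x_i \bmod 2,
$$
is injective.

Suppose the examples are independent and no parity pattern has probability above $p$. Then injectivity fails with probability at most $2np$. Indeed, the occupied slots contain a basis of $\mathbb F_2^q$, so each $\Phi(u)$ with $u\ne0$ is a nonempty sum of independent patterns. Numerical errors below half a unit are harmless, because the server can round the messages.

**Assumption 2 (Message size).** $k\tau\ge C\Lambda^2$.

When $\tau\asymp M/n$, this says that the message length $kM$ exceeds $n$ by logarithmic factors. We use the batch length

$$
T_0=2+\left\lceil C\left(\frac{(r+\Lambda)\Lambda}{k}+\frac{r\Lambda^3}{(k\tau)^2}\right)\right\rceil. \tag{4}
$$

Any larger value also works, so the server needs only bounds on $r$ and $\tau$.

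### Recovery Analysis for `UnSketch`

**Theorem 1 (Recovery of the indices).** *For the squared loss under Assumption 1, the map $\psi$ in Algorithm 2 exists, and there is one invertible matrix $g$ over $\mathbb F_2$ such that*
$$
\psi(\theta_{t,a})=g(a+a_t)\qquad\text{for all }t\text{ and all }a\in P_t.
$$

This statement is deterministic. The matrix $g$ only renames the slots, and the shift $a_t$ is absorbed by the signs. With $k=\bar n$, the theorem shows that secretly permuting the Hadamard rows does not hide such data from a party who sees the whole product.

**Theorem 2 (Exact recovery).** *Consider the squared loss under Assumptions 1 and 2. Let $T\ge4T_0+1$ and $\epsilon\in(0,1)$. With probability at least $1-\delta$, the following hold.*

*(a) At every time $t\in[4T_0+1,T]$, we have $\widehat S=S_{1:t}\Pi$ for a signed permutation $\Pi$. If also $t\ge T^*$, then $\widehat X=\Pi^\top X$.*

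*(b) If $T\ge T_1:=(1+\epsilon)\frac nk+C(\epsilon^{-2}+\Lambda)$, then $T^*\le T_1$.*

*(c) At time $T$, rounding $\frac1{kT}\widehat S^\top\Upsilon_{1:T}$ recovers every column of $\Pi^\top X$ whose squared norm is at most $kT/(16\Lambda^2)$.*

**Corollary 1 (Secrecy adds no rounds).** *Consider the squared loss under Assumption 1, with $\tau\ge\beta r/n$ and $T\ge T_1$. Suppose that, for a large absolute constant $C'$,*
$$
C'\big(k+(r+\Lambda)\Lambda\big)\ \le\ n\ \le\ \frac{\beta^2kr}{C'\Lambda^3}.
$$
*Then, with probability at least $1-\delta$, `UnSketch` returns the data exactly in round $T^*$, and $n/k\le T^*\le T_1$.*

For the sketch size $k\asymp M$ of `FedNS` and balanced full-rank data, this covers $M\lesssim n\lesssim M^2$ up to logarithms.

Stopping well before round $n/k$ need not help. In the same setting, suppose that $n\le M^{3/2}$ and that the features are binary, each present in $O(M)$ examples. Then Theorem 2(c) recovers all the data in $O(\Lambda^3)$ rounds, although $n/k$ may be as large as $\sqrt M$.

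### Lower Bounds

**Theorem 3 (Limits of recovery).** *Consider the squared loss and any randomized procedure that sees $\Upsilon_{1:T}$.*

*(a) Let $X$ be uniform on $\{-B,\dots,B\}^{n\times M}$. Even if $S_{1:T}$ is given, recovering $X$ with probability $1/2$ requires*
$$
T\ \ge\ \frac nk\cdot\frac{\log(2B+1)-M^{-1}\log(4n)}{\log(2nB+1)} .
$$

*(b) Let $X$ be any integer matrix with entries bounded by $B$. Suppose $kM\log_2(2nB+1)\le n/2$ and $T\ge2\log_2(4n)$. Even if $X$ and the indices are given, $S_{1:T}$ is recovered with probability at most $2^{-n}$.*

When $n\ge M\ge C\Lambda$, the random data in (a) satisfy Assumption 1 and $\tau\gtrsim M/n$ with high probability. The latter follows from $\tau_i\ge\|x_i\|^2/\|X\|^2$ and standard norm bounds (Vershynin 2018). If $\log B/\log n\to\infty$, the bound in (a) is $(1-o(1))n/k$, so the leading constant in Corollary 1 is optimal. Part (b) shows that the restriction $n\lesssim kM$ in Theorem 2(a) is necessary up to logarithms.

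### Short Messages and General Losses

Below that threshold the signs stay hidden, but the examples still leak. Let $\gamma=\frac{\bar n-k}{k(\bar n-1)}$, compute $\widehat\Sigma$ from all $T$ rounds, and set
$$
R_i=\frac1{1-\gamma}\Big(\frac1T\sum_{t\le T}z_{t,i}z_{t,i}^\top-\gamma\widehat\Sigma\Big).
$$
Working in the range of $\widehat\Sigma$, let $\hat x_i$ minimize $\|\widehat\Sigma^{-1/2}(R_i-xx^\top)\widehat\Sigma^{-1/2}\|$ over $x$. This is one eigenvector computation.

**Theorem 4 (Any sketch size).** *Consider the squared loss with $k\ge2$. Suppose Assumption 1 holds or the indices are known. Let $x_i\neq0$, $\epsilon\in(0,1)$, and*
$$
T\ \ge\ \frac{C(r+\Lambda)}{\epsilon^2}\left(\frac{\Lambda}{k\tau_i}+\frac{\Lambda^2}{(k\tau_i)^2}\right).
$$
*With probability at least $1-\delta$, the estimate in the slot of $x_i$ satisfies $\min_\pm\|\hat x_i\mp x_i\|_X\le\epsilon\|x_i\|_X$.*

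For $\tau_i\asymp M/n$ and constant $\epsilon$, this is $\widetilde O(n/k+n^2/(k^2M))$ rounds. Moreover, $z_{t,0}$ is just the average of the uploaded rows. For the client's first example, the theorem therefore holds with arbitrary real data and secret indices.

**Theorem 5 (General losses).**

*(a) Suppose the indices are known and Assumption 2 holds. The data may be real, and the weights may depend on earlier rounds. Fix a set $J\subseteq(2T_0,T]$ of at least $32\Lambda n/k$ rounds. With probability at least $1-\delta$, Algorithm 1 yields $S_t\Pi$ for all $t\in(2T_0,T]$, and the least-squares solution $\widehat A$ over $J$ satisfies*
$$
\|\widehat A-\Pi^\top WX\|_F\le2\sqrt{n/k}\,\max_{t\in J}\|(W_t-W)X\|_F
$$
*for every diagonal $W$.*

*(b) Suppose the indices are secret and the client rounds $W_tX$ to a public fixed-point grid before sketching. Let $A$ be a fixed matrix satisfying Assumptions 1 and 2. Suppose that, with probability $1-\delta'$, the rounded matrix equals $A$ throughout a fixed window of $T$ rounds. Then Theorem 2 holds for $A$ and that window, with probability at least $1-\delta-\delta'$.*

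Taking $W$ to be the weights at the optimum, part (a) shows that the reconstruction error shrinks as the optimizer converges. The rounded matrix in (b) is eventually constant if the iterates converge, the $\ell_i''$ are continuous, and no limiting entry lies on a rounding boundary.

## 5 Compared with Related Work

Table 1 lists methods for recovering $X$ from $SX$ when $S$ is an unknown binary or sign matrix.

| Method | Rows of $S$ | Main requirement on the data | Time |
|---|---|---|---|
| Nguyen and Stern (1999) | $O(n)$ | very long integers | exponential, heuristic |
| Coron and Gini (2020) | order $n^2$ | very long integers | polynomial, heuristic |
| Kueng and Tropp (2019) | more than $\binom n2$ | rank $n$, so $M\ge n$ | polynomial |
| Auddy and Yuan (2023) | about $n^2$ | rank $n$, so $M\ge n$ | polynomial, approximate |
| `UnSketch` (Corollary 1) | $(1+\epsilon)n+\widetilde O_\epsilon(k)$ | parity, balanced leverage, $M\gtrsim n/k$ | polynomial, exact |

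*Table 1: Recovery from unknown mixtures. The condition $M\gtrsim n/k$ omits logarithms.*

**Compared with generic unmixing.** The earlier methods are designed for unstructured $S$, and we do not improve them on that problem. For independent component analysis, Auddy and Yuan (2023) give low-degree evidence that order $n^2$ samples are needed in polynomial time. The Hadamard structure removes both this quadratic cost and the requirement $M\ge n$.

**Compared with Newton-type FL methods.** FedNew (Elgabli et al. 2022) calls a mechanism private if its input cannot be uniquely derived from its output. Under the conditions of Corollary 1, SRHT uploads fail even this criterion, up to sign and order. For least squares, exact gradients and Hessians depend only on $X^\top X$ and $X^\top y$, where $y$ holds the labels, however many rounds are run.

## 6 Conclusion

A sketch of the square-root Hessian can reveal much more than the Hessian it approximates. Under our assumptions, the server recovers the client's randomness once messages contain somewhat more than $n$ numbers. It then recovers the feature vectors as soon as the sketches have full rank. A Gaussian sketch avoids this extra leakage, since its distribution depends only on the Hessian.

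Our constants are not optimized, and we have run no experiments. We do not recover labels. The main open case combines secret indices with messages whose low bits are unreliable, as in floating-point logistic regression with a passive server. We do not know whether $\widetilde O(n)$ rows permit efficient recovery there.

## References

- Auddy, A.; Yuan, M. 2023. Large dimensional independent component analysis: statistical optimality and computational tractability. Preprint.
- Bartan, B.; Pilanci, M. 2020. Distributed sketching methods for privacy preserving regression. arXiv:2002.06538.
- Blocki, J.; Blum, A.; Datta, A.; Sheffet, O. 2012. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*.
- Carlet, C. 2021. *Boolean Functions for Cryptography and Coding Theory*. Cambridge.
- Charalambides, N.; Mahdavifar, H.; Pilanci, M.; Hero, A. 2022. Orthonormal sketches for secure coded regression. arXiv:2201.08522.
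- Coron, J.-S.; Gini, A. 2020. A polynomial-time algorithm for solving the hidden subset sum problem. *CRYPTO*.
- Elgabli, A.; et al. 2022. FedNew: a communication-efficient and privacy-preserving Newton-type method for federated learning. *ICML*.
- Gross, D.; Nesme, V. 2010. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kueng, R.; Tropp, J. 2019. Binary component decomposition, part II: the asymmetric case. Preprint.
- Lev, O.; Shenfeld, M.; Srinivasan, V.; Ligett, K.; Wilson, A. 2026. The fast mixing mechanism for differential privacy. arXiv:2605.30600.
- Li, J.; et al. 2024. FedNS: a fast sketching Newton-type algorithm for federated learning. arXiv:2401.02734.
- Li, Q.; et al. 2024. Perfect gradient inversion in federated learning: a new paradigm from the hidden subset sum problem. Preprint.
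- Ndaoud, M. 2022. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- Nguyen, P.; Stern, J. 1999. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*.
- Tropp, J. 2011. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge.

## Appendix: Proofs

### Recovery of the Indices

**Proof of Theorem 1.** In $y_{t,a}-y_{t,a_t}$, the terms with $\langle a+a_t,i\rangle=0$ cancel. Each remaining term is $\pm2x_i$. Hence
$$
\theta_{t,a}=\Phi(a+a_t).
$$
The tags thus span a space of dimension at most $q$, so $\psi$ exists. The map $\psi\circ\Phi$ is injective on the span of the vectors $a+a_t$. It therefore extends to an invertible map $g$ of $\mathbb F_2^q$. ∎

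We have $\chi_{g(a+a_t)}(i')=\chi_{a+a_t}(g^\top i')$. The algorithms treat all slots alike, so we may rename $i'$ as $g^\top i'$ and assume $g=I$.

Now replace $P_t$ by $P_t+a_t$ and $d_{t,i}$ by $\chi_{a_t}(i)d_{t,i}$. This leaves $S_t$ and $|p_t(u)|$ unchanged. The new signs are still uniform given the past and the index list. These are the only properties of (3) used below, so we analyze (3) as if the indices were known.

### Concentration Estimates

Write $x_i=Qu_i$, where $Q$ has $r$ independent columns and $\sum_iu_iu_i^\top=I_r$. When $\widehat\Sigma$ has rank $r$, the inner products $\langle\cdot,\cdot\rangle_*$ are the same in both coordinate systems. In Lemmas 1 and 3 and in Theorem 4, we therefore assume $X^\top X=I_r$, so that $\tau_i=\|x_i\|^2$.

Each exceptional event below has probability at most $2e^{-\Lambda}$. No theorem uses more than $50nMT$ of them, so their union has probability at most $\delta$. We use two published inequalities.

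**(F1)** (Hoeffding 1963.) For $u\ne0$, $\Pr(|p_t(u)|>x)\le2e^{-kx^2/2}$. Outside exceptional events, it follows that
$$
\max_{u\ne0}|p_t(u)|\le\sigma:=\sqrt{2\Lambda/k}\qquad\text{in every round.} \tag{5}
$$

**(F2)** (Ledoux's inequality; see Tropp 2011.) If $h_i\in\mathbb R^\nu$ satisfy $\sum_ih_ih_i^\top\preceq I$ and the $d_i$ are uniform signs, then
$$
\Pr\Big(\big\|\textstyle\sum_id_ih_i\big\|>\sqrt\nu+\sqrt{8\Lambda}\Big)\le e^{-\Lambda}.
$$

**Lemma 1.** *Let $\widehat\Sigma$ be computed from $L$ consecutive rounds, where $kL\ge96\kappa^2\alpha^{-2}(r+\Lambda)\Lambda$ and $0<\alpha\le1/2$. Outside exceptional events,*
$$
(1-\alpha)\kappa^{-2}I\preceq\widehat\Sigma\preceq(1+\alpha)I.
$$

*Proof.* Put $\rho=16(r+\Lambda)$. Call a round regular if all $\bar n$ possible rows (1) have squared norm at most $\rho$. By (F2), all rounds are regular outside exceptional events.

Condition on the past and on the signs of a regular round. By orthogonality of characters, the average of $y_{t,a}y_{t,a}^\top$ over all $a$ is $X^\top W_t^2X$. This matrix lies between $\kappa^{-2}I$ and $I$.

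The expectation of a convex function of a sampled sum can only increase when we sample with replacement (Hoeffding 1963; Gross and Nesme 2010). Combine this with the Golden–Thompson inequality and the bound $e^{sZ}\preceq I+(e^s-1)Z$ for $0\preceq Z\preceq I$. For symmetric $H$, we get
$$
\mathbb E\operatorname{tr}\exp\Big(H+\frac s\rho\Upsilon_t^\top\Upsilon_t\Big)\le\operatorname{tr}(e^H)\exp\Big(\frac{k(e^s-1)m_s}{\rho}\Big),
$$
where $m_s=1$ for $s>0$ and $m_s=\kappa^{-2}$ for $s<0$.

Iterate over the rounds, keeping the indicators of regularity. Markov's inequality with $s=\ln(1\pm\alpha)$ then bounds each tail by $r\exp(-\alpha^2kL/(3\kappa^2\rho))\le e^{-\Lambda}$. ∎

Let $\operatorname{off}(G)$ denote $G$ with its diagonal set to zero.

**Lemma 2.** *Let $e_1,\dots,e_L\in\mathbb R^r$ be adapted to a filtration, with $\mathbb E[e^{\langle v,e_t\rangle}\mid\text{past}]\le e^{s^2\|v\|^2/2}$ for all $v$. Let $E$ have rows $e_t$. Outside two exceptional events,*
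$$
\|E\|=O\big(s\sqrt{r+L+\Lambda}\big),\qquad
\|\operatorname{off}(EE^\top)\|=O\big(s^2(\sqrt{r(L+\Lambda)}+L+\Lambda)\big).
$$

*Proof.* For fixed unit vectors $\xi$ and $v$, the variable $\xi^\top Ev$ is $s^2$-sub-Gaussian. A union bound over $1/4$-nets of sizes $9^L$ and $9^r$ gives the first claim.

For the second, fix a unit vector $\xi$ and put $Z=\sum_{t\ne t'}\xi_t\xi_{t'}\langle e_t,e_{t'}\rangle$. This is affine in each $e_t$. Replacing $e_L,e_{L-1},\dots,e_1$ in turn by independent $N(0,s^2I)$ vectors can therefore only increase $\mathbb Ee^{hZ}$. The matrix $\operatorname{off}(\xi\xi^\top)$ has trace zero and Frobenius norm at most one. So, for $|h|s^2\le1/4$,
$$
\mathbb Ee^{hZ}\le\det\big(I-2hs^2\operatorname{off}(\xi\xi^\top)\big)^{-r/2}\le e^{2rh^2s^4}.
$$
Hence $\Pr(|Z|>x)\le2\exp(-\min\{x^2/(8rs^4),\,x/(8s^2)\})$. A union bound over a $1/4$-net completes the proof. ∎

### Recovery Analysis for `UnSketch`

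**Lemma 3.** *Under Assumption 2 and outside exceptional events, Algorithm 1 keeps exactly the occupied slots. For each of them there is a sign $\omega_i$ such that $\hat d_{t,i}=\omega_id_{t,i}$ for all $t\in(2T_0,T]$.*

*Proof.* Condition on the first $T_0$ rounds. By (4) and Lemma 1, we may assume $\frac1{2\kappa^2}I\preceq\widehat\Sigma\preceq\frac32I$. Fix a slot $i$. By (3),
$$
\widehat\Sigma^{-1/2}z_{t,i}=b_t\mu+e_t,\qquad b_t=d_{t,i}c_{t,i},\quad\mu=\widehat\Sigma^{-1/2}x_i.
$$
For an occupied slot, $\|\mu\|^2\ge2\tau/3$. For an empty slot, $\mu=0$.

Redefine $e_t=0$ in any round that violates (5). Given the past and the index list, $e_t$ is a Rademacher sum. It satisfies the hypothesis of Lemma 2 with $s^2=2\kappa^2\sigma^2$. For any prescribed $\eta>0$, a large enough $C$ in Assumption 2 and (4) gives
$$
s^2\Lambda\le\eta^2\tau,\qquad s^4r\Lambda\le\eta^2\tau^2T_0. \tag{6}
$$
We take $\eta$ to be a small multiple of $\kappa^{-2}$.

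*Noise in the training batch.* Let $E$ and $b$ collect the rounds $T_0<t\le2T_0$. The sub-Gaussian tail bound, Lemma 2 and (6) give
$$
\begin{aligned}
|\langle e_t,\mu\rangle|&\le s\sqrt{2\Lambda}\,\|\mu\|=O(\eta)\|\mu\|^2,\\
\|\operatorname{off}(EE^\top)\|&=O(\eta)\,\tau T_0,\\
s\sqrt\Lambda\,\|E\|&=O(\eta)\,\tau\sqrt{T_0}.
\end{aligned} \tag{7}
$$

*Occupied slots.* An empty slot has $\lambda_i=O(\eta)\tau T_0$. For an occupied slot, the matrix in step 3 is
$$
\|\mu\|^2\operatorname{off}(bb^\top)+\Delta,\qquad\|\Delta\|=O(\eta)\|\mu\|^2T_0.
$$
Here we bounded the norm of the cross terms by $T_0$ times their largest entry. Testing with $\operatorname{sign}(b)/\sqrt{T_0}$ and using $T_0\ge2$ gives
$$
\lambda_i\ge\|\mu\|^2\Big(\frac{T_0-1}{\kappa^2}-O(\eta)T_0\Big)\ge\frac{\|\mu\|^2T_0}{3\kappa^2}.
$$
The occupied slots thus have the $n$ largest eigenvalues.

*The classifier.* We also have $\lambda_i\le\|\mu\|^2(\langle\xi,b\rangle^2+O(\eta)T_0)$, and so $|\langle\xi,b\rangle|\ge\sqrt{T_0}/(2\kappa)$. Put $v=\widehat\Sigma^{-1/2}v_i=\langle\xi,b\rangle\mu+E^\top\xi$. By (7),
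$$
|\langle v,\mu\rangle|\ge\frac{\|\mu\|^2\sqrt{T_0}}{3\kappa},\qquad\|v\|\le\sqrt{T_0}\,\|\mu\|+\|E\|.
$$

*Later rounds.* For $t>2T_0$, the vector $v$ is determined before round $t$. Outside an exceptional event, (6) and (7) give
$$
|\langle e_t,v\rangle|\le s\sqrt{2\Lambda}\,\|v\|=O(\eta)\|\mu\|^2\sqrt{T_0}<|b_t\langle\mu,v\rangle|.
$$
Therefore $\hat d_{t,i}=d_{t,i}\operatorname{sign}\langle\mu,v\rangle$. ∎

**Proof of Theorem 2(a).** For the squared loss, the rounds are independent and identically distributed. Lemma 3 therefore applies to both runs. Together they decode every round, and both decode round $2T_0+1$. After step 3, each occupied slot has a single sign $\omega_i$ valid in all rounds. Hence $\widehat S=S_{1:t}\Pi$ and $\Upsilon_{1:t}=\widehat S\,\Pi^\top X$. For $t\ge T^*$, the matrix $\widehat S$ has full column rank, so $\widehat X=\Pi^\top X$. ∎

**Proof of Theorem 2(b).** Assumption 2 implies $k\ge8\Lambda$. Let $K$ be the kernel of the stacked matrix before round $t$, and let $\nu=\dim K$. Apply (F2) to the rows of an orthonormal basis matrix of $K$. Outside exceptional events, each of the $\bar n$ possible rows $(\chi_a(i)d_{t,i})_i$ has a projection on $K$ of squared norm at most $(\sqrt\nu+\sqrt k)^2$. We stop the process if this ever fails.

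Reveal $P_t$ one index at a time, in random order. Suppose the current kernel $K'\subseteq K$ has dimension $j$. By orthogonality of characters, the squared norms of the projections of the possible rows on $K'$ average to $j$. Rows already drawn have projection zero. The next draw therefore lowers the dimension with conditional probability at least
$$
\frac{j}{(\sqrt\nu+\sqrt k)^2}. \tag{8}
$$
We distinguish three phases, each with one exceptional event.

1. While $\nu\ge64k/\epsilon^2$, we have $j\ge\nu-k$, so (8) is at least $1-\epsilon/4$. By the Azuma–Hoeffding inequality, $L\ge(1+\epsilon)n+8\Lambda/\epsilon^2$ such draws would give at least $(1-\epsilon/2)L>n$ successes. This phase lasts at most $(1+\epsilon)n/k+O(\epsilon^{-2})$ rounds.
2. While $k\le\nu<64k/\epsilon^2$, each of the first $\lceil k/2\rceil$ draws of a round succeeds with probability at least $1/8$. By Chernoff's bound and $k\ge8\Lambda$, this phase lasts $O(\epsilon^{-2})$ rounds.
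3. Once $\nu<k$, (8) is at least $j/(4k)$. The expected dimension shrinks by a factor $e^{-1/4}$ per round. After $\lceil8\Lambda\rceil$ rounds, the kernel is nonzero with probability at most $ke^{-2\Lambda}\le e^{-\Lambda}$.

Adding the three durations proves the claim. ∎

**Proof of Theorem 2(c).** We return to the original integer coordinates. Let $f$ be a column of $X$. The $i$th entry of $\frac1{kT}S_{1:T}^\top S_{1:T}f-f$ is
$$
\frac1T\sum_t\sum_{j\ne i}p_t(i+j)\,d_{t,i}d_{t,j}f_j.
$$
Given index lists satisfying (5), this is a Rademacher sum with variance at most $\sigma^2\|f\|^2/T\le1/(8\Lambda)$. It reaches $1/2$ in absolute value with probability at most $2e^{-\Lambda}$. Part (a) and a union bound finish the proof. ∎

**Proof of Corollary 1.** Since $\tau\le r/n$, we have $\beta\le1$. The upper bound on $n$ gives $k\tau\ge C'\Lambda^3$, which implies Assumption 2. It also gives
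$$
\frac{r\Lambda^3}{(k\tau)^2}\le\frac nk\cdot\frac{n\Lambda^3}{\beta^2kr}\le\frac{n}{C'k}.
$$
The lower bound on $n$ gives $1+(r+\Lambda)\Lambda/k\le n/(C'k)$. For large $C'$, it follows that $4T_0+1\le n/k\le T^*$. Now apply Theorem 2. ∎

### Lower Bounds

**Proof of Theorem 3.** Each message entry is an integer in $[-nB,nB]$, so there are at most $(2nB+1)^{kMT}$ transcripts. Fix the procedure's randomness and its side information. It then gives one answer per transcript. Each answer is correct, up to signed permutation, for at most $2^nn!\le(2n)^n$ matrices.

In (a), there are $(2B+1)^{nM}$ equally likely data matrices. Success with probability $1/2$ requires
$$
2(2n)^n(2nB+1)^{kMT}\ge(2B+1)^{nM}.
$$
Taking logarithms and using $2(2n)^n\le(4n)^n$ gives the bound.

In (b), there are $2^{nT}$ equally likely matrices $S_{1:T}$. The success probability is at most $(2n)^n2^{nT/2}2^{-nT}\le2^{-n}$. ∎

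### Short Messages and General Losses

**Proof of Theorem 4.** Put $\zeta=\sqrt{(r+\Lambda)/T}$. For any prescribed $\eta>0$, a large enough $C$ gives
$$
\sigma\zeta\le\eta\epsilon\sqrt{\tau_i},\qquad\sigma^2\zeta\le\eta\epsilon\tau_i. \tag{9}
$$

For $u\neq0$, the variance formula for sampling without replacement gives $\mathbb Ep_t(u)^2=\gamma\le1/k$. By (F1), $kp_t(u)^2$ is sub-exponential with an absolute constant. Bernstein's inequality gives
$$
\frac1T\sum_tp_t(u)^2=\gamma+O\big(\sigma^2(\zeta+\zeta^2)\big)\qquad\text{for all }u\ne0.
$$

Condition on index lists satisfying this and (5). Write $z_{t,i}=d_{t,i}x_i+e_t$. The $e_t$ are independent, $\sigma^2$-sub-Gaussian, and independent of the $d_{t,i}$. In operator norm,
$$
\frac1T\sum_t\mathbb Ee_te_t^\top=\sum_{j\ne i}\Big(\frac1T\sum_tp_t(i+j)^2\Big)x_jx_j^\top=\gamma(I-x_ix_i^\top)+O\big(\sigma^2(\zeta+\zeta^2)\big).
$$
Bernstein's inequality and the sub-Gaussian tail bound, each applied on a $1/4$-net, give
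$$
\Big\|\frac1T\sum_t(e_te_t^\top-\mathbb Ee_te_t^\top)\Big\|=O\big(\sigma^2(\zeta+\zeta^2)\big),\qquad
\Big\|\frac1T\sum_td_{t,i}e_t\Big\|=O(\sigma\zeta).
$$
Lemma 1 applies with $\alpha=\sqrt{48}\,\sigma\zeta\le1/2$, and it gives $\gamma\|\widehat\Sigma-I\|=O(\sigma^2\zeta)$. Since $\gamma\le1/2$, these estimates and (9) yield
$$
\|R_i-x_ix_i^\top\|=O\big(\sigma\zeta\sqrt{\tau_i}+\sigma^2\zeta+\sigma^2\zeta^2\big)=O(\eta\epsilon\tau_i).
$$

The matrix $\widehat\Sigma$ has condition number at most $3$. Minimality of $\hat x_i$ therefore gives $\|\hat x_i\hat x_i^\top-x_ix_i^\top\|=O(\eta\epsilon\tau_i)$. Finally,
$$
\|\hat x\hat x^\top-xx^\top\|\ge\tfrac12\|\hat x-x\|\,\|\hat x+x\|\ge\tfrac12\|x\|\min_\pm\|\hat x\mp x\|.
$$
Taking $\eta$ small proves the theorem. ∎

**Proof of Theorem 5.** For (a), Lemma 3 already allows weights that depend on the past, so it gives the matrices $S_t\Pi$. The $S_t$ are independent, with $\mathbb ES_t^\top S_t=kI$ and $\|S_t\|^2\le\bar n$. The matrix Chernoff inequality (Tropp 2012) gives
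$$
\Pr\Big(\lambda_{\min}\Big(\sum_{t\in J}S_t^\top S_t\Big)<\frac{k|J|}2\Big)\le n\,e^{-k|J|/(8\bar n)}\le e^{-\Lambda}.
$$
Since $\Upsilon_t=S_tWX+S_t(W_t-W)X$, the least-squares error is at most
$$
\sqrt{\frac2{k|J|}}\;\sqrt{\bar n|J|}\;\max_{t\in J}\|(W_t-W)X\|_F.
$$
Using $\bar n<2n$ proves (a).

For (b), consider a least-squares client with data $A$ that uses the same sketch matrices during the window. Theorem 2 applies to this client. With probability at least $1-\delta'$, its messages coincide with the actual ones. ∎
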